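\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,mathtools,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\avg}[1]{\langle #1\rangle}

\begin{document}
\title{The breakdown point of local sum-of-norms clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sum-of-norms clustering with a small localization length $1/\ga$ identifies the connected components of the support of a distribution. We ask how many points must be added to a sample of size $N$ to make it merge them. For a fixed large fusion parameter, the answer is of order $N\ga^{-1/2}$ in dimension two, $N\ga^{-1}\log\ga$ in dimension three, and $N\ga^{-1}$ in higher dimensions. These orders are attained by a bridge that branches into a tree inside each cluster. We also find the leading constant for two clusters and a strong fusion term, and show that dividing the weights by the degrees makes the method withstand a fraction of added points that does not depend on $\ga$.
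\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and informal description of the results}

Sum-of-norms clustering \cite{PDSD,HVBJ,LOL} assigns a representative $u(x)\in\R^d$ to each datapoint $x\in\R^d$ by solving a convex problem, and groups together the points that receive the same representative. In the local version studied by Dunlap and Mourrat \cite{DM22}, the dataset is described by a measure $\pi$, and the map $u=u_{\pi,\la,\ga}$ is the unique minimizer of
\begin{equation}\label{e.J}
\int|u(x)-x|^2\dif\pi(x)+\la F_\pi(u),\qquad
F_\pi(u):=\ga^{d+1}\iint \e^{-\ga|x-y|}|u(x)-u(y)|\dif\pi(x)\dif\pi(y).
\end{equation}
They consider $N$ independent points from a regular density on finitely many separated, effectively star-shaped sets. If $\la$ is a large constant and $\ga\simeq N^{3/(4d)}$, they show that the representatives converge in mean square to the centroids of these sets. The sets may be arbitrarily close together, which is not possible with constant weights \cite{DM24}.

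There is a much simpler way to find separated components: link any two points within distance $1/\ga$. The usual objection to this procedure is chaining. A string of $O(\ga)$ stray points joins two clusters. Discarding the points of low density, as DBSCAN does, only raises this number to $O(N\ga^{1-d})$. One may hope that \eqref{e.J} does better, since its first term pulls the clusters apart. This leads to the question of the present paper. \emph{How many points must be added to the sample to make local sum-of-norms clustering merge its clusters?}

For fixed large $\la$, we show that the answer is of order
\[
N\ga^{-1/2}\quad(d=2),\qquad N\ga^{-1}\log\ga\quad(d=3),\qquad N\ga^{-1}\quad(d\ge4).
\]
With the tuning of \cite{DM22}, these numbers are $N^{13/16}$, $N^{3/4}\log N$ and $N^{1-3/(4d)}$. Below this order, no placement of the points does much harm: most of each cluster still has a single representative, close to its centroid. The method is thus far more resistant than linkage, and for $d\ge3$ even $N$ points placed along a line do not merge the clusters. Still, a vanishing fraction of well-placed points defeats it. We show that this weakness disappears if each weight is divided by a degree, a change that keeps the problem convex.

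Breakdown under added points is a classical measure of robustness \cite{DH}, adapted to clustering in \cite{Hen}. Attacks by bridges were studied for single linkage in \cite{Big} and for DBSCAN in \cite{CK}. For sum-of-norms clustering, the closest work we know is \cite{LST}, where constant weights and a Huber loss are shown to give a breakdown point of $1/2$. Breakdown there means that the representatives become unbounded, so the result does not concern the partition. The recovery conditions of \cite{STY} and the error bounds of \cite{RX} allow general weights, but do not address the cost of an attack. The stability estimate of \cite[Proposition~3.1]{DM22} is in the $\infty$-Wasserstein distance, for which a single point in the middle of a gap is already a perturbation of order one. We are not aware of earlier bounds, in either direction, for the question above.

\subsection{Precise statements and proof strategy}

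Throughout, $d\ge2$ and $L\ge2$. The sets $U_1,\ldots,U_L\subseteq\R^d$ are bounded, open and connected, with Lipschitz boundaries, and
\[
\Delta:=\min_{\ell\ne\ell'}\dist(U_\ell,U_{\ell'})>0 .
\]
The probability measure $\mu$ has a density that vanishes outside $U:=\bigcup_\ell U_\ell$ and is bounded above and away from zero on $U$. We write $p_\ell:=\mu(U_\ell)$ and $\xi_\ell$ for the $\mu$-centroid of $U_\ell$, and assume that these centroids are distinct. Let $\mu_N$ be the empirical measure of $N\ge2$ independent samples from $\mu$. Its restriction to $U_\ell$ is denoted by $\mu_N^\ell$, and has mass $\hat p_\ell$ and centroid $\hat\xi_\ell$. Constants $c,C\in(0,\infty)$ depend only on $\mu$ and the sets $U_\ell$, and may change from line to line. We work in the range
\begin{equation}\label{e.range}
\la\ge C_0,\qquad C_0\le\ga\le C_0^{-1}(N/\log N)^{1/d},
\end{equation}
where $C_0$ is a sufficiently large constant of the same kind. The localization length may thus be as small as a multiple of the connectivity radius of the sample.

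\begin{defn}
An \emph{insertion} is a measure $\nu=\frac1N\sum_{j=1}^m\delta_{z_j}$, where $m\ge0$ and the points $z_j\in\R^d$ are arbitrary, may be repeated, and may depend on the sample. We write $|\nu|=m/N$ for its mass. The \emph{breakdown point} $\eps_N(\la,\ga)$ is the least mass of an insertion for which $u_{\mu_N+\nu,\la,\ga}$ takes the same value at all $N$ sample points.
\end{defn}

Rescaling $\mu_N+\nu$ to have mass one would only divide $\la$ by $1+|\nu|$. We set
\[
\eps_*:=\frac1{\sqrt{\la\ga^{d-1}}}+\frac{\Lambda}{\la\ga},\qquad\text{where}\qquad
\Lambda:=\begin{cases}\log\ga&\text{if }d=3,\\1&\text{otherwise.}\end{cases}
\]

\begin{thm}\label{t.main}
Assume \eqref{e.range} and $\la\le\ga^{d-1}$. With probability at least $1-C/N$, the following statements hold.
\begin{enumerate}
\item For every insertion with $|\nu|\le\eps_*/C_0$, there are distinct points $a_1,\ldots,a_L$ such that, for each $\ell$,
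\[
\mu_N^\ell\big(\{u_{\mu_N+\nu,\la,\ga}\ne a_\ell\}\big)+|a_\ell-\hat\xi_\ell|\le C\Big(\frac{|\nu|}{\eps_*}+\e^{-c\ga}\Big).
\]
\item There is an insertion with $|\nu|\le C\eps_*$, not depending on the sample, for which $u_{\mu_N+\nu,\la,\ga}$ is constant.
\end{enumerate}
In particular, $\eps_*/C_0\le\eps_N(\la,\ga)\le C\eps_*$.
\end{thm}

The first part rules out splitting or displacing a cluster as well as merging two of them, so these notions of breakdown under insertion all have the same order. When the first term of $\eps_*$ dominates and $\la$ is large, we can identify the constant for two clusters.

\begin{thm}\label{t.constant}
Let $L=2$, and let $\la$ and $\ga$ depend on $N$ and satisfy the assumptions of Theorem~\ref{t.main}. Suppose that, as $N\to\infty$,
\[
\la\to\infty\quad(d=2),\qquad \la/(\log\ga)^2\to\infty\quad(d=3),\qquad \la/\ga^{d-3}\to\infty\quad(d\ge4).
\]
Then, in probability,
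\[
\sqrt{\la\ga^{d-1}}\;\eps_N(\la,\ga)\longrightarrow\Delta\sqrt{p_1p_2\,|\xi_1-\xi_2|}.
\]
\end{thm}

We do not identify the constant for fixed $\la$ or for $L\ge3$, and we make no attempt to optimize $C_0$.

Our last result concerns the fusion term
\begin{equation}\label{e.G}
G_\pi(u):=\ga\iint\frac{\e^{-\ga|x-y|}}{D_\pi(x)}|u(x)-u(y)|\dif\pi(x)\dif\pi(y),\qquad D_\pi(x):=\int\e^{-\ga|x-z|}\dif\pi(z).
\end{equation}
This is the random walk normalization familiar from spectral methods, see for instance \cite{CL}. On the clean sample the degrees $D_\pi$ are of order $\ga^{-d}$, so that $G_\pi$ and $F_\pi$ are comparable. Let $\hat u_{\pi,\la,\ga}$ be the minimizer of \eqref{e.J} with $G_\pi$ in place of $F_\pi$.

\begin{thm}\label{t.normalized}
Assume \eqref{e.range}. With probability at least $1-C/N$, for every insertion with $\la(|\nu|+\e^{-c\ga})\le1/C_0$ there are distinct points $a_1,\ldots,a_L$ such that, for each $\ell$,
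\[
\mu_N^\ell\big(\{\hat u_{\mu_N+\nu,\la,\ga}\ne a_\ell\}\big)+|a_\ell-\hat\xi_\ell|\le C\la\big(|\nu|+\e^{-c\ga}\big).
\]
\end{thm}

The degrees are computed from the corrupted data, so the method needs no knowledge of $\nu$.

Here is a heuristic explanation for $\eps_*$. The first-order condition for \eqref{e.J} is a balance of forces, in which each pair of points transmits a force limited by its weight. Merging two clusters takes a force of order one. A line carrying mass $\sigma$ per unit length can transmit a force $\la\ga^{d-1}\sigma^2$, which explains the first term of $\eps_*$. However, the sample itself only transmits a force of order $\la$ per unit area. A bridge that ends at a point simply tears off a small piece of the cluster. The force must first be spread over a patch of dimension $d-1$, by a network in which the cost of an edge is its length times the square root of its load. This is branched transport with exponent $1/2$ \cite{Gil,Xia,BCM}. For that exponent, the critical dimension of a set that can be reached at finite cost is two \cite{DS}, whence the logarithm for $d=3$.

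The upper bound follows this picture, using the dyadic tree that is standard in branched transport. The lower bound must handle arbitrary insertions, and has two parts. First, we show that any small insertion can be cut away from a cluster at small cost. The cut is defined through a metric in which regions of high inserted density are crossed for free, and the logarithm comes from averaging over the density threshold. Second, we show that a cheap cut forces most of the cluster to be exactly fused. Since $u$ is vector-valued, we cannot argue one level set at a time. We use instead an iteration in the spirit of De Giorgi's oscillation decay, carried out on balls in the space of representatives.

\subsection{Outline of the paper}
Section~\ref{s.basic} collects facts about the sample and the minimizers. Section~\ref{s.stability} derives exact fusion from the existence of a cheap cut, and Section~\ref{s.cuts} constructs the cuts. Section~\ref{s.roots} builds the trees. Theorem~\ref{t.normalized} is proved in Section~\ref{s.normal}, and Theorems~\ref{t.main} and~\ref{t.constant} in Section~\ref{s.proof}.

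\section{Basic properties of the sample and the functionals}\label{s.basic}

We write $B(x,r)$ for the open ball. The only probabilistic input is the following.

\begin{prop}\label{p.event}
Under \eqref{e.range}, with probability at least $1-C/N$ we have, for each $\ell$,
\begin{gather}
\mu_N(B(x,1/\ga))\le C\ga^{-d}\quad(x\in\R^d),\qquad \mu_N^\ell(B(x,1/\ga))\ge c\ga^{-d}\quad(x\in U_\ell),\label{e.density}\\
|\hat p_\ell-p_\ell|+|\hat\xi_\ell-\xi_\ell|\le N^{-1/3}.\label{e.lln}
\end{gather}
\end{prop}

\begin{proof}
As the boundaries are Lipschitz, $\mu(U_\ell\cap B(x,r))\ge cr^d$ for $x\in U_\ell$ and $r\le1$. Take a $1/(2\ga)$-net of $U_\ell$ with at most $C\ga^d$ points, and apply the Chernoff bound to the balls of radii $1/(2\ga)$ and $3/\ga$ around them. This gives \eqref{e.density} outside an event of probability $C\ga^d\exp(-cN\ga^{-d})$, which is at most $C/N$ if $C_0$ is large. Hoeffding's inequality gives \eqref{e.lln}.
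\end{proof}

From now on we assume \eqref{e.range} and work on this event. The constants $c,C$ do not depend on $C_0$, which we enlarge as needed. Enlarging $C_0$ forces $N$ to be large, so we may assume that $\hat p_\ell\ge c$ and $|\hat\xi_\ell-\hat\xi_{\ell'}|\ge c$ for $\ell\neq\ell'$.

We need a Poincar\'e inequality and a trace inequality for
\[
E_\ell(v):=\ga^{d+1}\iint_{|x-y|\le4/\ga}|v(x)-v(y)|\dif\mu_N^\ell(x)\dif\mu_N^\ell(y)\le\e^4F_{\mu_N^\ell}(v).
\]
As is usual for total variation on point clouds \cite{GS,GMT}, we obtain them by comparison with the continuum.

\begin{prop}\label{p.poincare}
For every function $v$ with values in $\R$ or $\R^d$, there is a constant $b$ such that, for every slab $S=\{x:|x_d-t|\le1/\ga\}$,
\[
\int|v-b|\dif\mu_N^\ell+\ga\int_S|v-b|\dif\mu_N^\ell\le CE_\ell(v).
\]
\end{prop}

\begin{proof}
For $x\in U_\ell$, set
\[
\eta(x,y):=\frac{(2-\ga|x-y|)_+}{\int(2-\ga|x-y'|)_+\dif\mu_N^\ell(y')},\qquad \tilde v(x):=\int\eta(x,y)v(y)\dif\mu_N^\ell(y).
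\]
By \eqref{e.density}, we have $\eta\le C\ga^d$ and $|\nabla_x\eta|\le C\ga^{d+1}$, and both vanish if $|x-y|>2/\ga$. The first bound gives
\[
I:=\ga^{d+1}\int_{U_\ell}\int_{|x-y|\le2/\ga}|v(y)-\tilde v(x)|\dif\mu_N^\ell(y)\dif x\le CE_\ell(v).
\]
Since $\int\nabla_x\eta(x,y)\dif\mu_N^\ell(y)=0$, the second gives $\|\nabla\tilde v\|_{L^1(U_\ell)}\le CI$. Let $b$ be the Lebesgue mean of $\tilde v$. By the Poincar\'e inequality and the extension theorem for connected Lipschitz domains, $\tilde v-b$ extends to $\R^d$ with $W^{1,1}$ norm at most $CE_\ell(v)$. Its $L^1$ norm on almost every hyperplane $\{x_d=t'\}$ obeys the same bound. For a sample point $y\in U_\ell$,
\[
|v(y)-b|\le C\ga^d\int_{U_\ell\cap B(y,1/\ga)}\big(|v(y)-\tilde v(x)|+|\tilde v(x)-b|\big)\dif x .
\]
Integrating over $y\in S$ and using \eqref{e.density}, we get
\[
\ga\int_S|v-b|\dif\mu_N^\ell\le CI+C\ga\int_{U_\ell\cap\{|x_d-t|\le2/\ga\}}|\tilde v-b|\dif x\le CE_\ell(v).
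\]
The remaining bound follows by covering $U_\ell$ with $C\ga$ slabs.
\end{proof}

We next recall the optimality conditions; compare \cite{DM24}. Let $\pi$ have finite support, let $k\ge0$ be symmetric, and let $u$ minimize
\begin{equation}\label{e.H}
\int|u(x)-x|^2\dif\pi(x)+\la H(u),\qquad H(u):=\iint k(x,y)|u(x)-u(y)|\dif\pi(x)\dif\pi(y).
\end{equation}
This is a finite-dimensional convex problem. Hence there are vectors $w(x,y)$ with $|w|\le1$, equal to $(u(x)-u(y))/|u(x)-u(y)|$ when $u(x)\ne u(y)$, such that for every $\R^d$-valued $\phi$,
\begin{equation}\label{e.kkt}
2\int(x-u(x))\cdot\phi(x)\dif\pi(x)=\la\iint k(x,y)\,w(x,y)\cdot(\phi(x)-\phi(y))\dif\pi(x)\dif\pi(y).
\end{equation}
Also, expanding \eqref{e.J} around the centroid $\bar x$ of $\pi$ shows that $u_{\pi,\la,\ga}\equiv\bar x$ whenever
\begin{equation}\label{e.fuse}
2\int(x-\bar x)\cdot v(x)\dif\pi(x)\le\la F_\pi(v)\qquad\text{for every }v.
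\end{equation}
Finally, we will often use that $F_{\pi+\pi'}\ge F_\pi+F_{\pi'}$.

\section{Stability in the presence of a cheap cut}\label{s.stability}

A \emph{cutoff for $U_\ell$} is a function $\chi\colon\R^d\to[0,1]$ that vanishes at distance $\Delta$ or more from $U_\ell$. In particular, it vanishes on the other clusters.

\begin{prop}\label{p.stability}
Let $\nu$ be an insertion, let $\pi=\mu_N+\nu$, and let $u$ minimize \eqref{e.H}. Suppose that $E_\ell(v)\le C_1H(v)$ for every real-valued $v$. Let $\chi$ be a cutoff for $U_\ell$, and set
\begin{equation}\label{e.delta}
\delta:=\int(1-\chi)\dif\mu_N^\ell+\int\chi\dif\nu+\la H(\chi).
\end{equation}
There are constants $c,C$, which may also depend on $C_1$, such that if $\la\ge C$ and $\delta\le c$, then for some $a\in\R^d$,
\[
\mu_N^\ell(\{u\ne a\})+|a-\hat\xi_\ell|\le C\delta .
\]
\end{prop}

\begin{proof}
We write $\avg{\cdot}$ for the average over the sample points in $U_\ell$. The measures $\chi\pi$ and $\mu_N^\ell$ are supported in a fixed bounded set, and their difference has total variation at most $\delta$. For $a\in\R^d$ and $s>0$, define
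\[
g_{a,s}:=\min\big(|u-a|/s,\,1\big).
\]

\emph{Step 1.} We show that $g=g_{a,s}$ satisfies
\begin{equation}\label{e.energy}
\la H(\chi g)+2\int\chi g\,|u-a|\dif\pi\le2\delta+2\int\chi g\,|x-a|\dif\pi .
\end{equation}
Let $\Pi$ be the projection onto the closed unit ball, and let $T:=\Pi((u-a)/s)$, so that $|T|=g$. On a line with unit direction $\n$, the function $\n\cdot\Pi$ is nondecreasing and has slope one inside the ball. The function $|\Pi|$ is $1$-Lipschitz and is constant outside the ball. Taking $\n=w(x,y)$ when $u(x)\neq u(y)$, we deduce that
\[
w(x,y)\cdot(T(x)-T(y))\ge|g(x)-g(y)| .
\]
This is trivially true when $u(x)=u(y)$. For $\phi:=\chi T$, it follows that
\begin{align*}
w(x,y)\cdot(\phi(x)-\phi(y))&\ge\frac{\chi(x)+\chi(y)}2|g(x)-g(y)|-|\chi(x)-\chi(y)|\\
&\ge|(\chi g)(x)-(\chi g)(y)|-2|\chi(x)-\chi(y)| .
\end{align*}
Since $(x-u)\cdot T\le g|x-a|-g|u-a|$, we obtain \eqref{e.energy} from \eqref{e.kkt}.

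\emph{Step 2.} We draw two consequences. First, take $a=0$. As $|u|\ge sg_{0,s}$, the bound \eqref{e.energy} gives $\avg{g_{0,s}^2}\le C/s+C\delta$. We can therefore fix a constant $s_0$ such that $\avg{g_{0,s_0}}\le1/2$ whenever $\delta$ is small enough. Second, if $|a|\le2s_0$ and $s>0$, then \eqref{e.energy} gives, for $g=g_{a,s}$,
\begin{equation}\label{e.energy2}
\la H(\chi g)\le C(\delta+\avg g).
\end{equation}
We apply Proposition~\ref{p.poincare} to $\chi g$, and use $\avg{|g-\chi g|}\le C\delta$, to get
\begin{equation}\label{e.concentration}
\avg{|g-\avg g|}\le C\delta+C\la^{-1}\avg g .
\end{equation}

\emph{Step 3.} We show that $u$ is constant on at least half of the sample points in $U_\ell$. Let $s_j:=2^{-j}s_0$ and $b_0:=0$. We construct points $b_j$ such that
\[
\avg{g_{b_j,s_j}}\le1/2\qquad\text{and}\qquad|b_{j+1}-b_j|\le s_j .
\]
Given $b_j$, at least half of the points have their representative in $B(b_j,s_j)$. Cover this ball by $n_d$ balls of radius $s_j/8$ centered in it, where $n_d$ depends only on $d$. One of them, with center $b_{j+1}$, contains the representatives of a fraction at least $1/(2n_d)$ of the points. At these points, $g:=g_{b_{j+1},s_{j+1}}$ is at most $1/4$. If $\avg g>1/2$, then $\avg{|g-\avg g|}\ge1/(8n_d)$. Since $|b_{j+1}|\le2s_0$, this contradicts \eqref{e.concentration} for $\delta$ small and $\la$ large, independently of $j$. The construction thus continues, and its limit $a:=\lim_jb_j$ satisfies $|a|\le2s_0$ and $q:=\avg{\1_{\{u\ne a\}}}\le1/2$.

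\emph{Step 4.} We conclude. For small $s$, the function $g=g_{a,s}$ equals $\1_{\{u\ne a\}}$ on the finite support of $\pi$. Then \eqref{e.concentration} yields $q\le2q(1-q)\le C\delta+Cq/\la$, so $q\le C\delta$. Now take $\phi=\chi(1-g)\n$ in \eqref{e.kkt}, for an arbitrary unit vector $\n$. With \eqref{e.energy2}, this gives
\[
2\Big|\int\chi(1-g)(x-a)\dif\pi\Big|\le\la H(\chi)+\la H(\chi g)\le C\delta .
\]
The measure $\chi(1-g)\pi$ is within $C\delta$ of $\mu_N^\ell$ in total variation, so $\hat p_\ell|\hat\xi_\ell-a|\le C\delta$.
\end{proof}

\begin{rem}
We can already see that for $d\ge3$ and fixed large $\la$, a straight chain does not merge the clusters as $\ga\to\infty$. Let $\nu$ be supported on a line $\Gamma$, with $|\nu|\le1$. Fix a small $r>0$ and take $\chi=\1_{U_\ell}\min\{1,(\dist(\cdot,\Gamma)/r-1)_+\}$. Pairs at distance at least $r$ contribute at most $4\ga^{d+1}\e^{-\ga r}$ to $F_\pi(\chi)$. Any other contributing pair consists of two sample points of $U_\ell$ within distance $3r$ of $\Gamma$, and by \eqref{e.density} these contribute at most $Cr^{d-2}$ in total. Hence $\delta\le C\la r^{d-2}+o(1)$, which can be made arbitrarily small.
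\end{rem}

\section{Construction of cheap cuts}\label{s.cuts}

In this section, $\nu$ is an insertion with $|\nu|\le1$, and $\pi=\mu_N+\nu$. The first cut runs through the gap between the clusters.

\begin{prop}\label{p.gap}
For every $\theta\in(0,\Delta/2)$, there is $t\in[\theta,\Delta-\theta]$ such that the indicator function $\chi$ of $\{\dist(\cdot,U_\ell)\le t\}$ satisfies
\[
F_\pi(\chi)\le\frac{2\ga^{d-1}|\nu|^2}{(\Delta-2\theta)^2}+4\ga^{d+1}\e^{-\ga\theta}.
\]
\end{prop}

\begin{proof}
Let $f:=\dist(\cdot,U_\ell)$ and
\[
I_-(t):=\int_{\{f\le t\}}\e^{-\ga(t-f)}\dif\nu,\qquad I_+(t):=\int_{\{f>t\}}\e^{-\ga(f-t)}\dif\nu .
\]
Since $f$ is $1$-Lipschitz,
\[
F_\nu(\chi)\le2\ga^{d+1}I_-(t)I_+(t)\le\tfrac12\ga^{d+1}(I_-(t)+I_+(t))^2 .
\]
The integral of $I_-+I_+$ over $\R$ is $2|\nu|/\ga$, so we can choose $t\in[\theta,\Delta-\theta]$ at which this sum is at most $2|\nu|/(\ga(\Delta-2\theta))$. This gives the first term. If $\chi$ separates a sample point from another point, then the two are at distance at least $\theta$, which gives the second term.
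\end{proof}

The second cut is allowed to enter the cluster.

\begin{prop}\label{p.multiscale}
If $d\ge3$, there is a cutoff $\chi$ for $U_\ell$ such that
\[
\int(1-\chi)\dif\mu_N^\ell+F_\pi(\chi)\le\frac{C\ga|\nu|}{\Lambda}+C\e^{-c\ga}.
\]
\end{prop}

\begin{proof}
\emph{Step 1.} We pass to a lattice. For $z\in\Z^d$, let $Q_z:=\ga^{-1}(z+[0,1)^d)$. Write $\|\cdot\|$ for the $\ell^1$ norm, and for a measure $\sigma$ set
\[
M_\sigma(z):=\ga^d\sum_{q\in\Z^d}\e^{-\|z-q\|/\sqrt d}\,\sigma(Q_q).
\]
We take $\chi$ constant on each cube, view it also as a function on $\Z^d$, and let $|\nabla\chi|(z)$ be the largest of the differences $|\chi(z)-\chi(z')|$ over the neighbors $z'$ of $z$. For $x\in Q_q$ and $y\in Q_{q'}$, we have $\e^{-\ga|x-y|}\le C\e^{-\|q-q'\|/\sqrt d}$. We bound $|\chi(q)-\chi(q')|$ by the sum of $|\nabla\chi|$ along a shortest lattice path. Every site $z$ of this path satisfies $\|q-q'\|=\|q-z\|+\|z-q'\|$. Summing over $q$ and $q'$, we find
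\begin{equation}\label{e.lattice}
F_\pi(\chi)\le C\ga^{1-d}\sum_z|\nabla\chi|\,M_\pi^2\le C\ga^{1-d}\sum_z|\nabla\chi|\,\big(M_{\mu_N}^2+M_\nu^2\big).
\end{equation}
From the definition of $M_\sigma$ and \eqref{e.density}, we also have
\begin{equation}\label{e.M}
\sum_zM_\nu(z)\le C\ga^d|\nu|,\qquad M_{\mu_N}\le C,\qquad\sum_{z:\,\dist(z/\ga,U)\ge\Delta/4}M_{\mu_N}(z)^2\le C\e^{-c\ga}.
\end{equation}

\emph{Step 2.} We show that for every integer $r\in[1,\ga\Delta/8]$, there is a cutoff such that
\begin{equation}\label{e.onescale}
\int(1-\chi)\dif\mu_N^\ell+F_\pi(\chi)\le\frac{C\ga^{1-d}}r\sum_z\min\big(r^{d-1},M_\nu(z)^2\big)+C\e^{-c\ga}.
\end{equation}
Call a site \emph{heavy} if $M_\nu(z)^2>r^{d-1}$, and let $Y$ be the set of heavy sites. Give a lattice edge cost zero if it has a heavy endpoint, and cost one otherwise. Let $\tau(z)$ be the least cost of a path from $z$ to
\[
O:=\{z:\dist(z/\ga,U_\ell)\ge\Delta/2\},
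\]
and set $\chi:=\min(\tau/r,1)$. This is a cutoff for $U_\ell$, since $\ga$ is large. We have $|\nabla\chi|\le1/r$ everywhere and $|\nabla\chi|=0$ on $Y$. So the term in \eqref{e.lattice} involving $M_\nu$ obeys \eqref{e.onescale}.

For the other terms, consider
\[
Z:=\{z:\tau(z)\le r\text{ and }\dist(z/\ga,U_\ell)\le\Delta/4\}.
\]
From each $z\in Z$ there is a self-avoiding path to $O$ of cost at most $r$. It has at least $\ga\Delta/4\ge2r$ edges, and at least $r$ of its first $2r$ edges have cost zero. Hence there are at least $r/2$ heavy sites within distance $2r$ of $z$. Counting pairs gives
\begin{equation}\label{e.count}
\#Z\le\frac2r(4r+1)^d\,\#Y\le Cr^{d-1}\,\#Y .
\end{equation}
If $|\nabla\chi|(z)\ne0$, then $\tau(z)\le r$, and either $z$ or one of its neighbors lies outside $O$, so that $\dist(z/\ga,U_\ell)\le3\Delta/4$. Thus either $z\in Z$ or $\dist(z/\ga,U)\ge\Delta/4$. By \eqref{e.M}, the term in \eqref{e.lattice} involving $M_{\mu_N}$ is at most $C\ga^{1-d}r^{-1}\#Z+C\e^{-c\ga}$. Likewise, every sample point of $U_\ell$ at which $\chi<1$ lies in a cube indexed by $Z$, so
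\[
\int(1-\chi)\dif\mu_N^\ell\le C\ga^{-d}\,\#Z\le C\ga^{1-d}r^{-1}\,\#Z .
\]
Together with \eqref{e.count}, this proves \eqref{e.onescale}.

\emph{Step 3.} We choose the scale. If $d\ge4$, we take $r=1$ and use $\min(1,M^2)\le M$ and \eqref{e.M}. If $d=3$, we note that for every $M\ge0$,
\[
\sum_{r\in\{1,2,4,\ldots\}}\min(r,M^2/r)\le4M .
\]
There are at least $c\log\ga$ powers of two in $[1,\ga\Delta/8]$. For one of them, the first term on the right side of \eqref{e.onescale} is therefore at most $C\ga^{-2}(\log\ga)^{-1}\sum_zM_\nu(z)\le C\ga|\nu|/\log\ga$.
\end{proof}

\section{Wires and roots}\label{s.roots}

We turn to the insertions that merge the clusters. For $y\ne y'$ and $\beta\ge1/N$, the \emph{wire} from $y$ to $y'$ with weight $\beta$ is the insertion $W$ that puts mass $\lceil N\beta\rceil/N$ on each of $\lceil\ga|y-y'|\rceil+1$ equally spaced points of the segment $[y,y']$, including its endpoints. Let $\osc_Wv$ be the diameter of the set of values of $v$ at these points. Keeping only consecutive pairs in $F_W$, we see that
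\begin{equation}\label{e.wire}
|W|\le2\beta(\ga|y-y'|+2),\qquad F_W(v)\ge\tfrac12\ga^{d+1}\beta^2\osc_Wv .
\end{equation}
The next proposition ties a whole cluster to a single point.

\begin{prop}\label{p.root}
Let $1\le A\le\la\le\ga^{d-1}$, and let $y\in U_\ell$ satisfy $\dist(y,\partial U_\ell)>2\sqrt d\,(A/\la)^{1/(d-1)}$. There is an insertion $\omega$, supported in $U_\ell$ and not depending on the sample, such that
\begin{equation}\label{e.rootmass}
|\omega|\le\begin{cases}C(A/\la)^{3/2}\ga^{-1/2}&\text{if }d=2,\\ CA\Lambda/(\la\ga)&\text{if }d\ge3,\end{cases}
\end{equation}
and, for every $v\colon\R^d\to\R^d$,
\begin{equation}\label{e.root}
\int|v-v(y)|\dif(\mu_N^\ell+\omega)\le\frac{C\la}AF_{\mu_N^\ell+\omega}(v).
\end{equation}
The constant $C$ does not depend on $A$ or $y$.
\end{prop}

\begin{proof}
Let $K\ge1$ be the least integer such that $n:=2^{K(d-1)}\ge A\ga^{d-1}/\la$. As $A\ga^{d-1}/\la\ge1$, we have $2^K\le2\ga(A/\la)^{1/(d-1)}\le 2\ga$. The $(d-1)$-dimensional cube of side $2^{K+1}/\ga$, centered at $y$ and parallel to $\{x_d=0\}$, is therefore contained in $U_\ell$. For $1\le j\le K$, join the center of each of its $2^{j(d-1)}$ dyadic subcubes of generation $j$ to the center of the parent cube, by a wire of weight
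\[
\beta_j:=\ga^{-d}\,2^{(K-j)(d-1)/2}\ge1/N .
\]
Let $\mathcal W_j$ be the set of these wires, each of which has length $\sqrt{d-1}\,2^{K-j}/\ga$, and let $\omega$ be the sum of all the wires. By \eqref{e.wire},
\[
|\omega|\le C\sum_{j=1}^K2^{j(d-1)}2^{K-j}\beta_j=C\ga^{-d}n\sum_{i=0}^{K-1}2^{i(3-d)/2}\le\frac{CA}{\la\ga}\sum_{i=0}^{K-1}2^{i(3-d)/2}.
\]
This proves \eqref{e.rootmass}. In particular, $|\omega|\le C$.

Since $\ga^{d+1}\beta_j^2\ge2^{-j(d-1)}A/\la$, the second bound in \eqref{e.wire} gives
\[
\Sigma:=\sum_{j=1}^K2^{-j(d-1)}\sum_{W\in\mathcal W_j}\osc_Wv\le\frac{2\la}AF_\omega(v).
\]
On a wire $W$, we can bound $|v-v(y)|$ by the sum of the oscillations of $v$ on $W$ and on its ancestors. The average of this sum over $W\in\mathcal W_j$ is at most $\Sigma$, and all wires in $\mathcal W_j$ have the same mass. Writing $z_1,\ldots,z_n$ for the centers of the cubes of generation $K$, we deduce that
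\begin{equation}\label{e.tree}
\int|v-v(y)|\dif\omega\le|\omega|\Sigma,\qquad\frac1n\sum_{i=1}^n|v(z_i)-v(y)|\le\Sigma .
\end{equation}

It remains to link the points $z_i$ to the sample. The balls $B_i:=B(z_i,1/\ga)$ are disjoint and lie in one slab $S$ of width $2/\ga$. Moreover, $\mu_N^\ell(B_i)\ge c\ga^{-d}$ and $\omega(\{z_i\})\ge\ga^{-d}$. With $b$ as in Proposition~\ref{p.poincare}, we thus have
\[
\sum_{i=1}^n|v(z_i)-b|\le C\ga^d\sum_{i=1}^n\int_{B_i}|v(z_i)-v|\dif\mu_N^\ell+C\ga^d\int_S|v-b|\dif\mu_N^\ell\le C\ga^{d-1}F_{\mu_N^\ell+\omega}(v).
\]
Dividing by $n$ and using \eqref{e.tree}, we get $|v(y)-b|\le C\la A^{-1}F_{\mu_N^\ell+\omega}(v)$. Now \eqref{e.root} follows from \eqref{e.tree}, the bound $\int|v-b|\dif\mu_N^\ell\le CF_{\mu_N^\ell}(v)$, and $A\le\la$.
\end{proof}

\section{Normalization}\label{s.normal}

\begin{proof}[Proof of Theorem~\ref{t.normalized}]
Let $\pi=\mu_N+\nu$ and $D=D_\pi$. The functional $G_\pi$ has the form \eqref{e.H}, with $k(x,y)=\frac\ga2\e^{-\ga|x-y|}(D(x)^{-1}+D(y)^{-1})$. We verify the hypotheses of Proposition~\ref{p.stability}.

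\emph{Step 1.} We show that $E_\ell\le CG_\pi$. This needs an argument, since inserted points raise the degrees and so weaken the links between sample points. Let $P(x,y):=\e^{-\ga|x-y|}/D(x)$, which has integral one against $\mathrm d\pi(y)$, and let
\[
V(x):=\int P(x,y)|v(x)-v(y)|\dif\pi(y).
\]
If $|x-x'|\le4/\ga$, then $P(x,y)\le\e^8P(x',y)$ for every $y$, whatever the measure $\pi$. Hence
\[
|v(x)-v(x')|\le\int P(x,y)\big(|v(x)-v(y)|+|v(x')-v(y)|\big)\dif\pi(y)\le V(x)+\e^8V(x').
\]
By \eqref{e.density}, it follows that $E_\ell(v)\le C\ga\int V\dif\mu_N^\ell\le CG_\pi(v)$.

\emph{Step 2.} We find a cheap cut. On each cube $Q$ of side $1/\ga$ we have $D\ge c\,\pi(Q)$, and so $\int_QD^{-1}\dif\pi\le C$. Summing over a tiling, as in the covering argument used in kernel regression \cite{DW}, gives
\begin{equation}\label{e.cover}
\int\e^{-\ga|x-y|/2}D(x)^{-1}\dif\pi(x)\le C\qquad\text{for every }y\in\R^d .
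\end{equation}
Let $\chi$ be a $3/\Delta$-Lipschitz cutoff, equal to one within distance $\Delta/3$ of $U_\ell$ and to zero beyond distance $2\Delta/3$. The quantity $\ga\e^{-\ga|x-y|/2}|\chi(x)-\chi(y)|$ is always at most $C$, and it is at most $\ga\e^{-\ga\Delta/6}$ if $y\in U$. Integrating first in $x$ and using \eqref{e.cover}, we obtain $G_\pi(\chi)\le C(|\nu|+\e^{-c\ga})$.

The quantity \eqref{e.delta} is thus at most $C\la(|\nu|+\e^{-c\ga})$. If $C_0$ is large, Proposition~\ref{p.stability} applies and gives the stated bound. The points $a_\ell$ are distinct because $|a_\ell-\hat\xi_\ell|\le C/C_0$.
\end{proof}

\section{Proofs of Theorems~\ref{t.main} and~\ref{t.constant}}\label{s.proof}

In this section we write $h:=(\la\ga^{d-1})^{-1/2}$ and $\pi=\mu_N+\nu$. Since $\la\le\ga^{d-1}$, we have $h/\ga\ge\ga^{-d}$, and factors of $\la$ can be absorbed into terms of the form $C\e^{-c\ga}$.

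\begin{proof}[Proof of Theorem~\ref{t.main}]
For the first part, let $t:=|\nu|/\eps_*\le1/C_0$, and note that $|\nu|\le t$. Suppose that $h\ge\eps_*/2$, which is always the case if $d=2$. Then $|\nu|\le 2th$, and for the cutoff of Proposition~\ref{p.gap} with $\theta=\Delta/4$, the quantity \eqref{e.delta} satisfies
\[
\delta\le|\nu|+C(|\nu|/h)^2+C\e^{-c\ga}\le C(t+\e^{-c\ga}).
\]
Otherwise $d\ge3$ and $|\nu|\le2t\Lambda/(\la\ga)$, and the cutoff of Proposition~\ref{p.multiscale} satisfies the same final bound. For large $C_0$, Proposition~\ref{p.stability} applies with $H=F_\pi$ and gives the stated estimate. After enlarging $C_0$ again, this estimate shows that the $a_\ell$ are distinct and that each is taken at a sample point. Hence $\eps_N(\la,\ga)\ge\eps_*/C_0$.

For the second part, fix points $y_\ell\in U_\ell$, and let $A\ge1$ be a constant to be chosen. If $C_0$ is large in terms of $A$, then Proposition~\ref{p.root} provides an insertion $\omega_\ell$ for each $y_\ell$. For $\ell\ge2$, let $W_\ell$ be the wire from $y_1$ to $y_\ell$ with weight $\sqrt A\,h/\ga$. By \eqref{e.wire},
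\[
|W_\ell|\le C\sqrt A\,h\le C,\qquad\osc_{W_\ell}v\le\frac{2\la}AF_{W_\ell}(v).
\]
Let $\nu$ be the sum of all the $\omega_\ell$ and $W_\ell$. The measure $\pi$ is supported in the convex hull of $U$. Combining the last display with \eqref{e.root}, we find
\[
2\int(x-\bar x)\cdot v\dif\pi=2\int(x-\bar x)\cdot(v-v(y_1))\dif\pi\le C\int|v-v(y_1)|\dif\pi\le\frac{C\la}AF_\pi(v),
\]
with $C$ independent of $A$. We fix $A\ge C$. Then \eqref{e.fuse} holds, so the minimizer is constant, and $|\nu|\le C\eps_*$ by \eqref{e.rootmass}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.constant}]
Set $f:=p_1p_2|\xi_1-\xi_2|$. The assumptions imply that $\la,\ga\to\infty$ and $\eps_*\to0$, and that the bound in \eqref{e.rootmass} is $o(h)$ for fixed $A$. All error terms below are uniform on the event of Proposition~\ref{p.event}.

\emph{Step 1.} We prove the lower bound. Let $\nu$ have mass $\eps_N(\la,\ga)$ and be such that $u=u_{\pi,\la,\ga}$ equals some $a$ on the whole sample. By Theorem~\ref{t.main}, $|\nu|=o(1)$. Fix $\ell\in\{1,2\}$ and $\theta\in(0,\Delta/2)$, and take $\chi$ from Proposition~\ref{p.gap}. Let $\n$ be a unit vector with $\n\cdot(\hat\xi_\ell-a)=|\hat\xi_\ell-a|$, and let $\psi$ be the indicator function of $\{\n\cdot(u-a)\le0\}$. Since $\psi$ is a nonincreasing function of $\n\cdot u$, we have
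\[
(w(x,y)\cdot\n)(\psi(x)-\psi(y))\le0 .
\]
Taking $\phi=\chi\psi\n$ in \eqref{e.kkt} therefore gives
\[
\int\chi\psi\,\n\cdot(x-a)\dif\pi\le\int\chi\psi\,\n\cdot(x-u)\dif\pi\le\frac\la2F_\pi(\chi).
\]
The sample contributes $\hat p_\ell|\hat\xi_\ell-a|$ to the left side. The insertion contributes at least $-C|\nu|$, because $\n\cdot(x-a)\ge\n\cdot(x-\hat\xi_\ell)\ge-C$ on the support of $\chi$. Hence
\[
\hat p_\ell|\hat\xi_\ell-a|\le\frac{(|\nu|/h)^2}{(\Delta-2\theta)^2}+o(1).
\]
We multiply by $\hat p_{3-\ell}$, sum over $\ell$, and use the triangle inequality and \eqref{e.lln}. This yields $|\nu|/h\ge(\Delta-2\theta)\sqrt f-o(1)$, where $\theta$ is arbitrarily small.

\emph{Step 2.} We build a bridge that is more efficient than a wire. Fix $\kappa>\sqrt f$ and points $y_\ell\in U_\ell$. Since $s^2\sum_{j\ge1}j\e^{-js}\to1$ as $s\to0$, we can fix $s\in(0,1)$ and an integer $R\geq1$ such that
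\[
f':=\kappa^2s^2\sum_{j=1}^Rj\e^{-js}>f .
\]
Let $n:=\lceil\ga|y_1-y_2|/s\rceil$, and let $z_0=y_1,z_1,\ldots,z_n=y_2$ be equally spaced. Put $z_i:=y_1$ for $i<0$ and $z_i:=y_2$ for $i>n$, and define
\[
W:=\beta\sum_{i=-R}^{n+R}\delta_{z_i},\qquad\beta:=\frac{\lceil N\kappa sh/\ga\rceil}N .
\]
As $Nh/\ga\ge N\ga^{-d}\to\infty$, we have $|W|=(\kappa|y_1-y_2|+o(1))h$. Also $\la\ga^{d+1}\beta^2\ge\kappa^2s^2$, so
\[
\la F_W(v)\ge2\kappa^2s^2\sum_{j=1}^R\e^{-js}\sum_{i=-R}^{n+R-j}|v(z_{i+j})-v(z_i)| .
\]
Each residue class modulo $j$ gives a path from $y_1$ to $y_2$, so the inner sum is at least $j|v(y_2)-v(y_1)|$. For $j=1$, it is also at least $\osc_Wv$. Thus
\begin{equation}\label{e.bridge}
\la F_W(v)\ge2f'|v(y_2)-v(y_1)|\qquad\text{and}\qquad\la F_W(v)\ge\tfrac12\kappa^2s^2\osc_Wv .
\end{equation}

\emph{Step 3.} We prove the upper bound. Let $A$ be a large constant. For large $N$, Proposition~\ref{p.root} provides insertions $\omega_\ell$ for the points $y_\ell$, with $|\omega_\ell|=o(h)$. Set $\nu:=\omega_1+\omega_2+W$ and $\pi_\ell:=\mu_N^\ell+\omega_\ell$. Then
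\begin{align*}
\int(x-\bar x)\cdot v\dif\pi={}&(v(y_2)-v(y_1))\cdot\int(x-\bar x)\dif\pi_2+\int(x-\bar x)\cdot(v-v(y_1))\dif W\\
&+\sum_{\ell=1}^2\int(x-\bar x)\cdot(v-v(y_\ell))\dif\pi_\ell .
\end{align*}
The vector $\int(x-\bar x)\dif\pi_2$ converges to $p_1p_2(\xi_2-\xi_1)$, whose norm is $f$. By \eqref{e.bridge}, \eqref{e.root} and $|W|=o(1)$,
\[
2\int(x-\bar x)\cdot v\dif\pi\le\Big(\frac f{f'}+o(1)\Big)\la F_W(v)+\frac{C\la}A\big(F_{\pi_1}(v)+F_{\pi_2}(v)\big),
\]
uniformly in $v$. For $A\ge C$ and $N$ large, this implies \eqref{e.fuse}. Therefore $\eps_N(\la,\ga)/h\le\kappa|y_1-y_2|+o(1)$. We conclude by taking $\kappa$ close to $\sqrt f$ and $|y_1-y_2|$ close to $\Delta$.
\end{proof}

\end{document}
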